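# The Shape of the Family of Consistent Subsystems of Max-T Fuzzy Relational Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask which families of sets can be the family of consistent subsystems of a system of $\max$-$T$ fuzzy relational equations $A\Box_T^{\max}x=b$. Such a family is a simplicial complex. For a continuous t-norm $T$ and $m$ unknowns, we compute its homotopy type: each connected component is a wedge of suspensions of complexes with at most $m$ vertices, whatever the number of equations. The same holds for the subsystems whose Chebyshev distance is at most a given tolerance. If $T$ is continuous and different from $\min$, this is the only restriction on the homotopy type, for every $m$. For continuous t-norms, it follows that a torus never occurs and that torsion in homology first appears with six unknowns. When the number of unknowns is unrestricted, we also characterize the families themselves. The t-norms then fall into exactly three classes: $\min$, the other continuous t-norms, and the discontinuous ones.

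## 1 Introduction

A consistency test for systems of $\max$-$\min$ fuzzy relational equations goes back to Sanchez [17], and it carries over to continuous t-norms [14, 15]. When a system fails the test, one may change its second member as little as possible [5, 9], or keep only some of its equations [8].

Baaj [4] connected these two approaches. For $\min$, the product and Łukasiewicz's t-norm, he extracted a canonical maximal consistent subsystem $N_c$ from the formula of the Chebyshev distance. For $\min$, he also built the whole family of consistent subsystems, adding the equations by increasing second member. Since his theorem applies to every subsystem, it restricts the way in which the consistent subsystems overlap. This suggests an inverse question, which we have not found in the literature: *which families of consistent subsystems can occur?*

In this article, we view this family as a simplicial complex $\mathcal K$. For a continuous t-norm, we attach an explicit complex $L_X$ to certain sets $X$ of equations, called cuts. It has at most one maximal face per unknown. Our main result (Theorem 1) is that, up to homotopy, *$\mathcal K$ is obtained by stringing together the suspensions of the complexes $L_X$*. For continuous $T\neq\min$, every string of suspensions of complexes with at most $m$ vertices occurs with $m$ unknowns (Theorem 2). We then prove a converse to Baaj's results. If the number of unknowns is unrestricted, the existence of canonical subsystems is the only constraint on $\mathcal K$ for continuous $T\neq\min$, and compatibility with an ordering of the equations is the only further constraint for $\min$ (Theorem 3).

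The closest topological results concern other objects. For ordinary linear equations, the analogous complex is the nerve of a family of hyperplanes, and it is a wedge of spheres up to homotopy (see [12]). Independence complexes of bipartite and of triangle-free graphs have exactly the homotopy types of suspensions, by results of Jonsson and Barmak (see [6]). Crossing complexes of CAT(0) cube complexes are studied in [16] and are decomposed into wedges of vertex links in [1]. The complexes in [1, 6, 16] just mentioned are determined by their edges, whereas $\mathcal K$ is not. Our restrictions are also stronger than those that come from convexity: nerves of convex sets in $\mathbb R^5$ already have the homotopy types of all finite 2-dimensional complexes.

The article is organized in the following way. We give the background in (Section 2) and define the complexes $L_X$ in (Section 3). We prove the decomposition in (Section 4) and its converse in (Section 5). In (Section 6), we characterize the complexes themselves and deduce results on antichains and on points in convex position.

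## 2 Background

In this section, we recall the facts on t-norms, $\max$-$T$ systems and complexes that we need.

### 2.1 T-norms

A t-norm is a commutative, associative and increasing operation $T$ on $[0,1]$ with neutral element $1$. If $T$ is continuous, its residual implicator is $\mathcal I_T(a,c)=\max\{t\mid T(a,t)\le c\}$. We use two classical facts [13].

- **(T1)** $T$ is continuous if and only if all the maps $T(a,\cdot)$ are continuous.
- **(T2)** If $T$ is continuous and $T\ne\min$, there are $\alpha<\beta$ and a continuous, strictly decreasing map $\varphi:[\alpha,\beta]\to[0,\infty]$ with $\varphi(\beta)=0$ such that
$$T(a,t)=\varphi^{-1}\big(\min(\varphi(a)+\varphi(t),\varphi(\alpha))\big)\qquad\text{for }a,t\in[\alpha,\beta].$$

### 2.2 Consistent subsystems and Chebyshev distance

**Notation 1.** Let $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$, $A=[a_{ij}]\in[0,1]^{n\times m}$ and $b\in[0,1]^n$. The system $(S):A\Box_T^{\max}x=b$ consists of the equations
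$$\max_{j\in M}T(a_{ij},x_j)=b_i\qquad(i\in N),$$
where $x\in[0,1]^m$. For $R\subseteq N$, we write $\overline R=N\setminus R$, and $(S_R)$ is formed by the equations with index in $R$. We put
$$\mathcal K=\{R\subseteq N\mid (S_R)\text{ has a solution}\}.$$
For continuous $T$, the Chebyshev distance of $(S_R)$ is
$$\Delta_R=\min_{x\in[0,1]^m}\ \max_{i\in R}\big|(A\Box_T^{\max}x)_i-b_i\big|,\qquad\Delta_\emptyset=0.$$
For $\varepsilon\ge0$, we put $\mathcal K_\varepsilon=\{R\subseteq N\mid\Delta_R\le\varepsilon\}$. Thus $\mathcal K_0=\mathcal K$.

These families are closed under taking subsets, so they are simplicial complexes. The maximal faces of $\mathcal K$ are the maximal consistent subsystems. An equation that lies in no face can be deleted, so we always assume that $n\ge1$ and that every singleton is a face of the complex considered.

**Example 1.** For the $\max$-$\min$ system given by
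$$A=\begin{bmatrix}1&0\\0&1\\1&1\\1&1\end{bmatrix},\qquad b=\begin{bmatrix}0.2\\0.4\\0.6\\0.8\end{bmatrix},$$
the maximal consistent subsystems are all the pairs except $\{3,4\}$. So $\mathcal K$ is a connected graph with two independent cycles.

### 2.3 Complexes and homotopy types

Complexes are finite and are identified with their geometric realizations. The complex $\{\emptyset\}$ is called empty. The complex *generated* by some sets consists of all their subsets. A *polyhedron* is a finite union of convex polytopes. Finitely many polyhedra can always be triangulated together.

We write $\simeq$ for homotopy equivalence and $\bigvee$ for the wedge (one-point union). An empty wedge is a point. The suspension $\Sigma L$ is the union of two cones over $L$, whose apexes are called its poles. We use the following standard results.

- **(H1)** *Nerve theorem* [7, Theorem 10.6]. Consider a finite family of polyhedra in which every non-empty intersection of members is contractible. Its union is homotopy equivalent to its nerve, the complex of the subfamilies that have a common point.
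- **(H2)** Let $W\subseteq U$ be non-empty polyhedra. If $W$ is contractible, then $U/W\simeq U$. If $U$ is connected and the inclusion of $W$ in $U$ is null-homotopic, then $U/W\simeq U\vee\Sigma W$. In particular, $U/W\simeq\Sigma W$ when $U$ is contractible [11, Chapter 0].

By (H1), a complex generated by at most $m$ sets is homotopy equivalent to a complex with at most $m$ vertices. Conversely, a complex with at most $m$ vertices is homotopy equivalent to the nerve of its maximal faces, which is generated by at most $m$ sets.

## 3 Preliminaries

In this section and the next one, $T$ is continuous and $\varepsilon\ge0$ is fixed. We describe $\mathcal K_\varepsilon$ by thresholds, and then define the pieces of our decomposition and the way they are assembled.

### 3.1 Thresholds and cuts

**Notation 2.** Put $\ell_i=\max(b_i-\varepsilon,0)$, $h_i=\min(b_i+\varepsilon,1)$ and $J_i=\{j\in M\mid a_{ij}\ge\ell_i\}$. The set $J_i$ is non-empty because $\{i\}$ is a face. We define
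$$\lambda_{ij}=\min\{t\mid T(a_{ij},t)\ge\ell_i\}\quad(j\in J_i),\qquad\mu_{ij}=\mathcal I_T(a_{ij},h_i)\quad(j\in M).$$

By continuity, $T(a_{ij},\lambda_{ij})=\ell_i\le h_i$. Hence
$$\lambda_{ij}\le\mu_{ij}\ \text{ if }j\in J_i,\qquad\text{and}\qquad\mu_{ij}=1\ \text{ if }j\notin J_i.\tag{1}$$
The inequality $\lambda_{ij}\le\mu_{kj}$ says that the unknown $x_j$ can reach the target of equation $i$ without overshooting the target of equation $k$.

For $y\in\mathbb R^m$, we put
$$f_i(y)=\max_{j\in J_i}(y_j-\lambda_{ij}),\qquad g_i(y)=\max_{j\in J_i}(y_j-\mu_{ij}).$$
By (1), we have $g_i\le f_i$. The next lemma is a form of the classical consistency test, to be compared with [4, Lemma 3].

**Lemma 1.** *For $R\subseteq N$, the following statements are equivalent:*

1. *$R\in\mathcal K_\varepsilon$.*
2. *Some $y\in\mathbb R^m$ satisfies $g_i(y)\le0\le f_i(y)$ for all $i\in R$.*
3. *For every $i\in R$, there is $j\in J_i$ such that $\lambda_{ij}\le\mu_{kj}$ for all $k\in R$.*

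*When they hold, $y$ can be taken in $[0,1]^m$.*

*Proof.* For $y\in[0,1]^m$, the condition $g_i(y)\le0\le f_i(y)$ is equivalent to $\ell_i\le(A\Box_T^{\max}y)_i\le h_i$. So the first statement implies the second, with $y\in[0,1]^m$.

Assume the second statement. Let $i\in R$ and choose $j\in J_i$ with $y_j\ge\lambda_{ij}$. For $k\in R$, we have $\lambda_{ij}\le y_j\le\mu_{kj}$ if $j\in J_k$, and $\mu_{kj}=1$ otherwise. This gives the third statement.

Under the third statement, the vector given by $y_j=\min_{k\in R}\mu_{kj}$ shows that $R\in\mathcal K_\varepsilon$. ∎

**Definition 1.** For $\emptyset\ne X\subsetneq N$, put $J_X=\bigcup_{i\in X}J_i$. For $j\in J_X$, put
$$\lambda_{Xj}=\min\{\lambda_{ij}\mid i\in X,\ j\in J_i\},\qquad F_{Xj}=\{k\in\overline X\mid\lambda_{Xj}\le\mu_{kj}\}.$$
We denote by $L_X$ the complex generated by the sets $F_{Xj}$, $j\in J_X$. We call $X$ a *cut* if $\bigcap_{j\in J_X}F_{Xj}=\emptyset$.

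Thus a set $G\subseteq\overline X$ is a face of $L_X$ when some target in $X$ can be reached without overshooting any target in $G$. If $X$ is not a cut, then $L_X$ is a cone, so it is contractible.

**Example 2.** (continued) For $\varepsilon=0$, the system of (Example 1) has six cuts. For $X=\{4\}$ and $X=\{3,4\}$, we find $F_{X1}=\{2\}$ and $F_{X2}=\{1\}$, so $L_X$ consists of two points. For the cuts $\{1,4\}$, $\{2,4\}$, $\{1,3,4\}$ and $\{2,3,4\}$, the complex $L_X$ is a non-empty simplex.

### 3.2 Strings of suspensions

**Definition 2.** Let $L_1,\dots,L_r$ be complexes or polyhedra, with $r\ge0$. Take distinct points $o_0,\dots,o_r$. For each $s$ such that $L_s$ is non-empty, attach a copy of $\Sigma L_s$ with poles $o_{s-1}$ and $o_s$. The resulting space is the *string* $\operatorname{Str}(L_1,\dots,L_r)$.

The empty terms divide the sequence into blocks. Each block gives one connected component, which is homotopy equivalent to the wedge of the suspensions of its terms. Consequently, the homotopy type of a string does not change when we delete a contractible term or replace a term by a homotopy equivalent one.

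**Lemma 2.** *Let $Y_0,\dots,Y_r$ be contractible polyhedra, and put $W_s=Y_{s-1}\cap Y_s$. Assume that $(Y_0\cup\dots\cup Y_{s-1})\cap Y_s=W_s$ for all $s\ge1$. Then*
$$Y_0\cup\dots\cup Y_r\simeq\operatorname{Str}(W_1,\dots,W_r).$$

*Proof.* By the hypothesis, the indexes of the sets $Y_s$ that contain a given point form an interval. If $W_s=\emptyset$, the union of the sets of index less than $s$ is therefore disjoint from the union of the others. So we may treat each block separately and assume that all the $W_s$ are non-empty.

Put $U=Y_0\cup\dots\cup Y_{r-1}$. The inclusion of $W_r$ in $U$ factors through the contractible set $Y_{r-1}$. By (H2),
$$U\cup Y_r\simeq(U\cup Y_r)/Y_r=U/W_r\simeq U\vee\Sigma W_r.$$
We conclude by induction on $r$. ∎

## 4 Decomposing the complex of consistent subsystems of a max-T system

We replace each equation by the region between two graphs over a fixed polytope (Lemma 3). We then sort these graphs pointwise, as for the levels of an arrangement, which turns their union into a chain (Lemma 4). The gaps between consecutive levels produce the complexes $L_X$ (Lemma 5).

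**Notation 3.** Let $\mathbf 1=(1,\dots,1)$, and let $y\vee y'$ be the coordinatewise maximum of two vectors. We put
$$D=\{y\in\mathbb R^m\mid\max_jy_j-\min_jy_j\le1\},\qquad B=\Big\{z\in D\ \Big|\ \sum_jz_j=0\Big\}.$$
The set $D$ is convex, closed under $\vee$, and contains $[0,1]^m$. The set $B$ is a convex polytope contained in $[-1,1]^m$. We identify $B\times\mathbb R$ with $D$ by $(z,t)\mapsto z-t\mathbf 1$, and we denote by $\pi:D\to B$ the projection.

Each function $\phi$ among the $f_i$ and $g_i$, and each maximum of such functions, is piecewise linear and satisfies
$$\phi(y+t\mathbf 1)=\phi(y)+t,\qquad\phi(y\vee y')=\max(\phi(y),\phi(y')).\tag{2}$$
To equation $i$, we associate the polyhedron
$$P_i=\{y\in D\mid g_i(y)\le0\le f_i(y)\}=\{(z,t)\in B\times\mathbb R\mid g_i(z)\le t\le f_i(z)\}.$$

**Lemma 3.** *We have $\mathcal K_\varepsilon\simeq P_1\cup\dots\cup P_n$.*

*Proof.* By (Lemma 1), $\mathcal K_\varepsilon$ is the nerve of the sets $P_i$. Let $P$ be a non-empty intersection of some of them, and fix $y^0\in P$. For $y\in P$, we have $y\vee y^0\in P$ by (2). Since $D$ is convex and the functions $f_i,g_i$ are increasing, the segments from $y$ to $y\vee y^0$ and from $y\vee y^0$ to $y^0$ lie in $P$. Following these segments contracts $P$ to $y^0$, so (H1) applies. ∎

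For $z\in B$, let $f_{(1)}(z)\le\dots\le f_{(n)}(z)$ be the numbers $f_i(z)$ in ascending order. Define $g_{(k)}(z)$ in the same way. These functions are continuous and piecewise linear, and $g_{(k)}\le f_{(k)}$. For $1\le k<n$, we put
$$Z_k=\{z\in B\mid g_{(k+1)}(z)\le f_{(k)}(z)\}.$$

**Lemma 4.** *We have $P_1\cup\dots\cup P_n\simeq\operatorname{Str}(Z_1,\dots,Z_{n-1})$.*

*Proof.* Put $Y_k=\{(z,t)\mid g_{(k)}(z)\le t\le f_{(k)}(z)\}$. The number of sets $P_i$ that contain $(z,t)$ is
$$\operatorname{card}\{i\mid g_i(z)\le t\}-\operatorname{card}\{i\mid f_i(z)<t\}.$$
The same expression counts the sets $Y_k$ that contain $(z,t)$. Hence $\bigcup_iP_i=\bigcup_kY_k$.

Each $Y_k$ deformation retracts vertically onto the graph of $g_{(k)}$ over $B$, so it is contractible. For $l\le k$, we have
$$Y_l\cap Y_{k+1}=\{(z,t)\mid g_{(k+1)}(z)\le t\le f_{(l)}(z)\}\subseteq Y_k\cap Y_{k+1}.$$
The last set deformation retracts onto the graph of $g_{(k+1)}$ over $Z_k$. We conclude by (Lemma 2). ∎

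For $\emptyset\ne X\subsetneq N$, we put
$$f_X(y)=\max_{i\in X}f_i(y)=\max_{j\in J_X}(y_j-\lambda_{Xj}),\qquad O_X=\Big\{z\in B\ \Big|\ f_X(z)<\min_{i\in\overline X}g_i(z)\Big\}.$$
The set $O_X$ is open in $B$.

**Lemma 5.**

1. *The set $B\setminus Z_k$ is the disjoint union of the sets $O_X$ with $\operatorname{card}(X)=k$.*
2. *For every $\emptyset\ne X\subsetneq N$, we have $B\setminus O_X\simeq L_X$.*

*Proof.*

• *First statement.* Let $z\in O_X$ with $\operatorname{card}(X)=k$. At the point $z$, we have
$$f_{(k)}\le f_X<\min_{i\in\overline X}g_i\le g_{(k+1)},$$
so $z\notin Z_k$. Since $g_i\le f_i$, every value $f_i(z)$ with $i\in X$ is strictly less than every value $f_i(z)$ with $i\notin X$. So $z$ and $k$ determine $X$.

Conversely, suppose that $f_{(k)}<g_{(k+1)}$ at $z$. Choose a set $X$ of $k$ indexes with $f_i\le f_{(k)}$. These indexes satisfy $g_i<g_{(k+1)}$, and at most $k$ indexes can do so. Thus $g_i\ge g_{(k+1)}$ for all $i\notin X$, and $z\in O_X$.

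• *Second statement.* The set $B\setminus O_X$ is the union of the polyhedra
$$C_i=\{z\in B\mid g_i(z)\le f_X(z)\},\qquad i\in\overline X.$$
Let $G\subseteq\overline X$ be non-empty, and put $C_G=\bigcap_{i\in G}C_i$.

Suppose that $z\in C_G$. Choose $j\in J_X$ with $f_X(z)=z_j-\lambda_{Xj}$, and let $i\in G$. If $j\in J_i$, then $z_j-\mu_{ij}\le g_i(z)\le z_j-\lambda_{Xj}$. Otherwise $\mu_{ij}=1$. In both cases $\lambda_{Xj}\le\mu_{ij}$, so $G\subseteq F_{Xj}$.

Conversely, suppose that $G\subseteq F_{Xj}$, and let $y\in D$ be the $j$-th unit vector. For $i\in G$, we have
$$g_i(y)\le1-\mu_{ij}\le1-\lambda_{Xj}\le f_X(y).$$
By (2), $\pi(y)\in C_G$. Hence $L_X$ is the nerve of the sets $C_i$.

It remains to show that a non-empty $C_G$ is contractible. We use the usual contraction of a tropically convex set [10]. Fix $z^0\in C_G$. By (2), the map
$$(z,s)\longmapsto\pi\big(z\vee(z^0+s\mathbf 1)\big),\qquad z\in C_G,\quad s\in[-2,2],$$
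takes its values in $C_G$. It is the identity for $s=-2$ and the constant $z^0$ for $s=2$. We conclude by (H1). ∎

We can now state and prove the decomposition.

**Theorem 1.** *Let $T$ be a continuous t-norm and $\varepsilon\ge0$. Let $X_1,\dots,X_r$ be the cuts, listed by non-decreasing cardinality. Then*
$$\mathcal K_\varepsilon\simeq\operatorname{Str}(L_{X_1},\dots,L_{X_r}).$$
*Each $L_{X_s}$ is homotopy equivalent to a complex with at most $m$ vertices, and $r\le\sum_{p=1}^m\binom np$. In particular, if $\mathcal K_\varepsilon$ is connected, then*
$$\mathcal K_\varepsilon\simeq\bigvee_{X\text{ cut}}\Sigma L_X.$$

*Proof.* By (Lemma 3) and (Lemma 4), $\mathcal K_\varepsilon\simeq\operatorname{Str}(Z_1,\dots,Z_{n-1})$. We show that each term $Z_k$ can be replaced by the list of all the $L_X$ with $\operatorname{card}(X)=k$, in any order.

• Suppose that $Z_k=\emptyset$. The connected set $B$ is then the disjoint union of the open sets $O_X$. So one of them equals $B$ and the others are empty. By (Lemma 5), one $L_X$ is empty and the others are contractible.

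• Suppose that $Z_k\ne\emptyset$. Each $B\setminus O_X$ contains $Z_k$, so no $L_X$ is empty. The space $B/Z_k$ is the one-point compactification of the disjoint union of the open sets $O_X$. It is therefore the wedge of the spaces $B/(B\setminus O_X)$. By (H2) and (Lemma 5),
$$\Sigma Z_k\simeq B/Z_k\simeq\bigvee_{\operatorname{card}(X)=k}\Sigma(B\setminus O_X)\simeq\bigvee_{\operatorname{card}(X)=k}\Sigma L_X.$$

In both cases, the replacement preserves the homotopy type of the string. Deleting the contractible terms $L_X$ for which $X$ is not a cut gives the formula.

Each $L_X$ is generated by at most $m$ sets, which gives the bound on the number of vertices. Finally, by (1), a cut satisfies
$$X=\{k\in N\mid\lambda_{Xj}\le\mu_{kj}\text{ for all }j\in J_X\}.$$
So $X$ is determined by $J_X$ and the numbers $\lambda_{Xj}$. These data are already those of a non-empty subset of $X$ with at most $m$ elements, which gives the bound on $r$. ∎

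**Example 3.** (continued) From (Example 2), we obtain $\mathcal K\simeq\mathbb S^1\vee\mathbb S^1$. The two circles come from the cuts $\{4\}$ and $\{3,4\}$.

**Corollary 1.** *Let $T$ be a continuous t-norm and $\varepsilon\ge0$.*

1. *Every component of $\mathcal K_\varepsilon$ is homotopy equivalent to a suspension. Its fundamental group is therefore free, so it is never homotopy equivalent to a torus or to a projective plane.*
2. *The integral homology of $\mathcal K_\varepsilon$ vanishes in degrees $\ge m$. Its torsion is annihilated by a positive integer that depends only on $m$.*
3. *If $m\le5$, every component of $\mathcal K_\varepsilon$ is homotopy equivalent to a wedge of spheres.*

*Proof.* A wedge of suspensions is homotopy equivalent to the suspension of a wedge, which gives the first statement. There are finitely many complexes with at most $m$ vertices, and their reduced homology vanishes in degrees $\ge m-1$. This gives the second statement.

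For the third, let $L$ be a non-empty complex with at most five vertices. Up to homotopy, $\Sigma L$ is a wedge of circles and of the suspensions of the components of $L$, so we may assume that $L$ is connected. The cases of the 4-simplex and of its boundary are clear. Otherwise $L$ is a proper subcomplex of a 3-sphere. By Alexander duality, $H^3(L)=0$ and $H^2(L)$ is free. So the reduced homology of $L$ is free and lies in degrees 1 and 2. Then $\Sigma L$ is simply connected, and its reduced homology is free and lies in degrees 2 and 3. Such a complex is a wedge of spheres up to homotopy [11, Section 4.C]. ∎

**Example 4.** The bound $m\le5$ is sharp for every continuous t-norm. Triangulate the projective plane with vertices $1,\dots,6$ and ten triangles. Consider the eleven equations
$$\max_{j\notin v}x_j=\tfrac13\quad(v\text{ a triangle}),\qquad\max_jx_j=\tfrac23.$$
Their matrix has entries in $\{0,1\}$. Let $X$ consist of the last equation. We have $\lambda_{Xj}>\frac12$ for all $j$, while $\mu_{vj}=1$ for $j\in v$ and $\mu_{vj}<\frac12$ for $j\notin v$. So $L_X$ is the nerve of the ten triangles, which is homotopy equivalent to the projective plane. By (Theorem 1), $\mathbb Z/2$ is a direct summand of $H_2(\mathcal K)$. These conditions on the thresholds persist under small changes of $A$ and $b$, so the torsion does too.

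## 5 Finding all the homotopy types of complexes of consistent subsystems

In this section, $\varepsilon=0$. We first show that a continuous t-norm other than $\min$ can encode any $m$ rankings of the equations (Lemma 6). We then prove the converse of (Theorem 1).

**Notation 4.** For a real matrix $w$ of size $(n,m)$, let $\mathcal K(w)$ be the complex of the sets $R\subseteq N$ such that every $i\in R$ satisfies $w_{ij}=\min_{k\in R}w_{kj}$ for some $j\in M$.

**Lemma 6.** *If $T$ is continuous and $T\ne\min$, then $\mathcal K(w)$ is the complex of consistent subsystems of a $\max$-$T$ system of size $(n,m)$.*

*Proof.* Use (T2) and choose a real number $c$ with $0<c<\varphi(\alpha)$. After an increasing affine change of $w$, we may assume that $0<w_{ij}<c$. Put $a_{ij}=\varphi^{-1}(w_{ij})$ and $b_i=\varphi^{-1}(c)$. Then $J_i=M$ and
$$\lambda_{ij}=\mu_{ij}=\varphi^{-1}(c-w_{ij}).$$
This is a strictly increasing function of $w_{ij}$, so (Lemma 1) gives $\mathcal K=\mathcal K(w)$. ∎

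**Theorem 2.** *Let $T$ be a continuous t-norm.*

1. *Up to homotopy, the complexes $\mathcal K$ of $\max$-$T$ systems, with any number of unknowns, are exactly the finite disjoint unions of suspensions of non-empty complexes.*
2. *Assume that $T\ne\min$ and let $m\ge1$. Up to homotopy, the complexes $\mathcal K$ of $\max$-$T$ systems with $m$ unknowns are exactly the strings $\operatorname{Str}(L_1,\dots,L_r)$ in which every $L_s$ has at most $m$ vertices.*

*Proof.* The conditions are necessary by (Corollary 1) and (Theorem 1). We construct the required systems.

• *First statement.* Let $\Gamma_1,\dots,\Gamma_r$ be non-empty complexes with disjoint vertex sets $V_1,\dots,V_r$. We build one block of equations for each, in the spirit of Jonsson's construction for bipartite graphs (see [6, Theorem 3.7]).

Take an unknown $x_{s,F}$ for each maximal face $F$ of $\Gamma_s$, and one more unknown $x_0$. Let $u_s$ denote the maximum of $x_0$ and of the unknowns $x_{t,F}$ with $t>s$. Choose $0<c_1<\dots<c_{2r}<1$. Block $s$ consists of the equations
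$$(v):\ \max\Big(u_s,\max_{F\not\ni v}x_{s,F}\Big)=c_{2s-1}\quad(v\in V_s),\qquad(*_s):\ \max\Big(u_s,\max_Fx_{s,F}\Big)=c_{2s}.$$
The matrix has entries in $\{0,1\}$, so this is a $\max$-$T$ system for every $T$.

For $t>s$, every left-hand side in block $t$ is at most $u_s$, hence at most every left-hand side in block $s$. So two equations from different blocks are never consistent together.

The constant vector $c_{2s-1}\mathbf 1$ solves all the equations $(v)$ of block $s$. Let $G\subseteq V_s$ be non-empty. A solution of $G\cup\{*_s\}$ has $x_{s,F}=c_{2s}$ for some $F$, and this forces $G\subseteq F$. Conversely, if $G\subseteq F$, we obtain a solution by setting $x_{s,F}=c_{2s}$ and all other unknowns equal to $c_{2s-1}$. Block $s$ thus gives the union of a simplex and a cone that meet in $\Gamma_s$. By (Lemma 2), this union is homotopy equivalent to $\Sigma\Gamma_s$.

• *Second statement.* Delete the contractible terms of the string. Replace each remaining $L_s$ by a homotopy equivalent complex $\Gamma_s$ generated by sets $F_{s1},\dots,F_{sm}$, some of which may be empty. Take the vertex sets $V_s=\bigcup_jF_{sj}$ to be disjoint. Since $\Gamma_s$ is not a cone, no vertex lies in all the sets $F_{sj}$.

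We define a matrix $w$ with $m$ columns. It has a constant row $o_s=(s,\dots,s)$ for each $0\le s\le r$. For each $v\in V_s$, it has the row
$$w_{vj}=\begin{cases}s&\text{if }v\in F_{sj},\\ s-1&\text{otherwise,}\end{cases}$$
in which both values occur. Put $Y_s=\{R\mid R\cup\{o_s\}\in\mathcal K(w)\}$. This subcomplex is a cone with apex $o_s$.

The cones $Y_s$ cover $\mathcal K(w)$. Indeed, let $R$ be a non-empty face and put $s=\max_j\min_{k\in R}w_{kj}$. Adding $o_s$ to $R$ changes no column minimum, and $o_s$ attains one of them. So $R\in Y_s$.

A vertex of $Y_s$ has an entry $\le s$ and an entry $\ge s$. It thus belongs to $V_s\cup\{o_s\}\cup V_{s+1}$, where $V_0=V_{r+1}=\emptyset$. So non-consecutive cones are disjoint, and the vertices of $Y_{s-1}\cap Y_s$ lie in $V_s$.

Let $G\subseteq V_s$. Every row of $G$ contains the value $s-1$. Hence $G$ always belongs to $Y_{s-1}$. It belongs to $Y_s$ exactly when $o_s$ attains a column minimum of $G\cup\{o_s\}$, that is, when $G\subseteq F_{sj}$ for some $j$. So $Y_{s-1}\cap Y_s=\Gamma_s$.

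By (Lemma 2), $\mathcal K(w)\simeq\operatorname{Str}(\Gamma_1,\dots,\Gamma_r)$. We conclude by (Lemma 6). ∎

For instance, $\max$-product systems with two unknowns give disjoint unions of arbitrarily many circles, up to homotopy. The next result shows that the second statement of (Theorem 2) fails for $\min$ whenever $m\ge2$.

**Proposition 1.** *For a $\max$-$\min$ system with $m$ unknowns, at most $m$ components of $\mathcal K$ are not simplices.*

*Proof.* Put $E_i=\{j\mid a_{ij}>b_i\}\subseteq J_i$. We have $\lambda_{ij}=b_i$. Moreover $\mu_{ij}=b_i$ for $j\in E_i$, and $\mu_{ij}=1$ otherwise. Write $i\prec k$ when $b_i<b_k$ and $J_k\subseteq E_i$. This is a strict partial order. By (Lemma 1), a pair of equations is inconsistent exactly when it is comparable.

Let $C$ and $C'$ be the vertex sets of two components. Every element of $C$ is comparable with every element of $C'$. By transitivity, the direction of this comparison does not change when either element moves along an edge of $\mathcal K$. So we may assume that $i\prec k$ for all $i\in C$ and $k\in C'$. Then
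$$J_{C'}\subseteq E_i\subseteq J_i\subseteq J_C\qquad\text{for all }i\in C.$$
If $J_{C'}=J_C$, all these sets are equal. Adjacent elements of $C$ then have the same second member. So $b$ is constant on $C$, and $C$ is a face by (Lemma 1).

The components that are not simplices therefore give a strictly decreasing chain of non-empty subsets of $M$. ∎

## 6 Characterizing the families of consistent subsystems

In this section, $\varepsilon=0$ and the number of unknowns is unrestricted. We turn the properties of Baaj's canonical subsystem into a definition, and we show that they characterize $\mathcal K$.

### 6.1 Canonical selections

**Definition 3.** Let $K$ be a complex with vertex set $N$. A *canonical selection* of $K$ assigns to each $X\subseteq N$ a face $\kappa(X)$, maximal among the faces contained in $X$, in such a way that
$$\kappa(X)\cap Y\subseteq\kappa(Y)\qquad\text{whenever }Y\subseteq X.\tag{3}$$
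It is *ordered* if there is a linear order on $N$ such that $\kappa(X\cap I)=\kappa(X)\cap I$ for every $X$ and every initial segment $I$.

Note that $R\in K$ if and only if $\kappa(R)=R$. We call an enumeration $(i_1,\dots,i_n)$ of $N$ *admissible* if $i_s\in\kappa(\{i_s,\dots,i_n\})$ for all $s$. The following lemma is Aizerman and Malishevski's decomposition of a path-independent choice function [3]. We include its short proof.

**Lemma 7.** *Let $\kappa$ be a canonical selection. We have $i\in\kappa(R)$ if and only if $i$ is the first element of $R$ in some admissible enumeration.*

*Proof.* The condition is sufficient by (3). Conversely, let $i\in\kappa(R)$. Starting from $X=N$, remove an element of $\kappa(X)\setminus R$ from $X$ as long as there is one. We stop with $\kappa(X)\subseteq R\subseteq X$. By (3), $\kappa(X)\subseteq\kappa(R)$, and maximality gives equality. So we may remove $i$ next. Since $\kappa$ is non-empty on non-empty sets, this sequence of removals extends to an admissible enumeration. ∎

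**Lemma 8.** *There is a complex that has a canonical selection but no ordered one.*

*Proof.* Take the vertices $p_1,q_1,\dots,p_6,q_6$. The minimal non-faces are the pairs $\{p_i,q_i\}$ and, for $h<i<k$, the triples $\{p_h,p_i,p_k\}$ and $\{p_h,q_i,p_k\}$.

If $X$ contains no $p_i$, select $X$ itself. Otherwise, let $h$ and $k$ be the least and greatest indexes $i$ with $p_i\in X$. Select $p_h$, $p_k$ and the vertices $q_i\in X$ with $i<h$ or $i>k$. This is a maximal face in $X$. When $X$ shrinks, the interval $[h,k]$ shrinks or disappears, so (3) holds.

Now let $\kappa$ be any canonical selection. For a minimal non-face $C$, call the unique element of $C\setminus\kappa(C)$ the *root* of $C$. Call an index $h$ *marked* if $p_h$ is the root of $\{p_h,q_h\}$.

Let $h<i<k$ and $C=\{p_h,p_i,p_k\}$. The maximal faces contained in $C\cup\{q_h\}$ are
$$\{q_h,p_i,p_k\},\qquad\{p_h,p_i\},\qquad\{p_h,p_k\}.$$
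If $\kappa(C\cup\{q_h\})$ is the first one, then by (3), $p_h$ is the root of both $C$ and $\{p_h,q_h\}$. Otherwise it is the root of neither. So $p_h$ is the root of $C$ exactly when $h$ is marked. The same argument applies to $p_k$.

Since $C$ has only one root, two marked indexes cannot differ by more than $1$. So there are four unmarked indexes $h<i<j<k$. The root of $\{p_h,p_i,p_j\}$ is then $p_i$, and the root of $\{p_i,p_j,p_k\}$ is $p_j$. For an ordered selection, the root of a minimal non-face is its last element. Each of $p_i$ and $p_j$ would thus come after the other, which is impossible. ∎

### 6.2 The three classes of t-norms

**Theorem 3.** *Let $K$ be a complex with vertex set $N$, and let $T$ be a t-norm. Call $K$ realizable if it is the family of consistent subsystems of a $\max$-$T$ system with any number of unknowns.*

1. *If $T=\min$, then $K$ is realizable if and only if it has an ordered canonical selection.*
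2. *If $T$ is continuous and $T\ne\min$, then $K$ is realizable if and only if it has a canonical selection.*
3. *If $T$ is not continuous, then $K$ is always realizable.*

*These three classes of complexes form a strictly increasing chain.*

*Proof.*

• *Necessity.* This part is the content of [4, Theorem 1 and Lemma 7], written for any continuous t-norm. Put
$$\kappa(X)=\{i\in X\mid\exists j\in J_i\ \ \forall k\in X,\ \lambda_{ij}\le\mu_{kj}\}.$$
This is the set $N_c$ of the subsystem $(S_X)$. Property (3) is immediate, and $\kappa(X)$ is a face by (Lemma 1).

Let $i\in X\setminus\kappa(X)$ and $j\in J_i$. Choose $k\in X$ with $\mu_{kj}$ minimal. Then $\mu_{kj}<\lambda_{ij}\le1$. By (1), $j\in J_k$ and $\lambda_{kj}\le\mu_{kj}$, so $k\in\kappa(X)$. As this holds for every $j\in J_i$, the set $\kappa(X)\cup\{i\}$ is not a face. So $\kappa$ is a canonical selection.

For $T=\min$, order the equations by non-decreasing $b_i$. If $k$ comes after $i$, then $\lambda_{ij}=b_i\le b_k\le\mu_{kj}$ for all $j\in J_i$. So $\kappa$ is ordered.

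• *Sufficiency for continuous $T\ne\min$.* Take one column $j$ for each admissible enumeration, and let $w_{ij}$ be the position of $i$ in it. By (Lemma 7), $K=\mathcal K(w)$, and (Lemma 6) applies.

• *Sufficiency for $T=\min$.* We may assume that $\kappa$ is ordered by $1<2<\dots<n$. Put $b_i=i/(n+1)$. Take one column for each set $Q=\{i_1,\dots,i_s\}$ that is a non-empty prefix of an admissible enumeration. Put $a_{iQ}=1$ if $i\in Q$, and $a_{iQ}=0$ otherwise. By (Lemma 1), $R$ is consistent exactly when each $i\in R$ equals $\min(R\cap Q)$ for some $Q$.

If $i\in\kappa(R)$, then (Lemma 7) gives a prefix $Q$ with $R\cap Q=\{i\}$. Conversely, suppose that $i=\min(R\cap Q)$, and put $R'=R\cap\{1,\dots,i\}$. Then $R'\cap Q=\{i\}$, so $i\in\kappa(R')$ by (Lemma 7). Since $\kappa$ is ordered, $i\in\kappa(R)$. Hence $R$ is consistent if and only if $\kappa(R)=R$.

• *Discontinuous $T$.* By (T1), some increasing map $T(\alpha,\cdot)$ has a jump, so it omits a value $\beta$ with $0<\beta<\alpha$. Take one column for each maximal face $F$ of $K$. Put $b_i=\beta$, and put $a_{iF}=\beta$ if $i\in F$ and $a_{iF}=\alpha$ otherwise. The unit vector of index $F$ solves $(S_F)$.

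Conversely, let $x$ solve $(S_R)$ with $R\ne\emptyset$. Then $T(a_{iF},x_F)=\beta$ for some $i\in R$ and some $F$. So $T(\alpha,x_F)\ge\beta$, and therefore $T(\alpha,x_F)>\beta$. No $k\in R$ can then have $a_{kF}=\alpha$, which means that $R\subseteq F$.

• *Strictness.* The first two classes differ by (Lemma 8). By (Corollary 1), a triangulated torus is not in the second class. ∎

### 6.3 Antichains and points in convex position

Together, (Theorem 1) and (Theorem 3) give statements in which no equation appears.

**Corollary 2.**

1. *If a complex has a canonical selection, each of its components is homotopy equivalent to a suspension. This applies to the complex of antichains of a finite poset, and to the complex of subsets in convex position of a finite subset of $\mathbb R^d$.*
2. *The complex of subsets in convex position of a non-empty finite subset of the plane is homotopy equivalent to a wedge of spheres.*

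*Proof.* The first statement follows from (Theorem 3) and (Corollary 1). For a poset, take for $\kappa(X)$ the maximal elements of $X$. For a point set, take the vertices of the convex hull of $X$.

Now let $p_1,\dots,p_n$ be distinct points of the plane, with $n\ge2$. The directions orthogonal to the differences $p_i-p_k$ cut the unit circle into open arcs. Choose a vector $u_j$ in each arc, and put $w_{ij}=\langle u_j,p_i\rangle$. Our complex is $\mathcal K(w)$. It is connected, because all pairs are faces. We apply (Theorem 1) to the system of (Lemma 6).

For $k\notin X$, we have $k\notin F_{Xj}$ exactly when $\langle u_j,p_k\rangle<\langle u_j,p_i\rangle$ for all $i\in X$. These inequalities define a convex cone of directions. So the vectors $u_j$ with $k\in F_{Xj}$ are cyclically consecutive. If there are any, choose a closed arc with endpoints among them that contains exactly these $u_j$. A family of such arcs has a common point if and only if it has a common $u_j$. Hence $L_X$ is a nerve of circular arcs.

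By [2], such a nerve is homotopy equivalent to a point, an odd-dimensional sphere, or a wedge of spheres of the same even dimension. So every $\Sigma L_X$ is a wedge of spheres up to homotopy. ∎

## 7 Conclusion

In this article, we determined, for every t-norm, which families of sets are the consistent subsystems of a $\max$-$T$ system with an unrestricted number of unknowns (Theorem 3). For continuous t-norms, we decomposed these families, up to homotopy, into suspensions of complexes whose size is bounded by the number of unknowns (Theorem 1). For continuous $T\neq\min$, this gives all the homotopy types for each number of unknowns (Theorem 2).

For $\min$ with a prescribed number of unknowns, we have the necessary conditions of (Theorem 1) and (Proposition 1), but no classification.

Our results also bear on the extension of the incremental method of [4] to the product and to Łukasiewicz's t-norm. That method relies on an ordering in which later equations never remove earlier ones from the canonical subsystem. By (Lemma 8) and (Theorem 3), there are systems for these two t-norms that admit no such ordering, even after they are replaced by any other system with the same consistent subsystems and a continuous t-norm.
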